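# Proximal Point Imitation Learning Recovers the Maximum Margin Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

An optimal expert is explained by a whole cone of costs, the zero cost included. We determine which one Proximal Point Imitation Learning (P²IL) returns. In every finite linear MDP where this cone is nontrivial, the ideal cost iterates converge to the solution of maximum margin planning, for an explicit loss set by the algorithm's two step sizes. The last cost iterate converges at the sharp rate $O(1/k)$. The last policy has imitation error $\Theta(e^{-\Gamma k})$, where $\Gamma$ is the maximum margin. Neither result needs an exploration or nondegeneracy assumption, and both are stable under small errors. With $n$ demonstrations, this behavior persists for about $\log n/(2\Gamma)$ iterations. Afterwards, unless some policy matches the empirical features exactly, the cost converges to a normalized projection of the sampling noise. The same analysis shows that maximum causal entropy inverse reinforcement learning maximizes the smallest action gap.

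## 1 Introduction

We consider the following use of imitation learning (IL).

1. An expert acts optimally for an unknown cost.
2. The learner runs the P²IL algorithm of Viano, Kamoutsi, Neu, Krawczuk and Cevher [1], which produces a cost together with a policy.
3. The learner keeps the cost and plans with it.

Viano et al. argue, for the ideal updates, that limit points of the averaged cost make the expert optimal. The zero cost also has this property, so it cannot justify step 3. Yet planning with the recovered cost works in their experiments. We therefore ask: *which cost does the algorithm select?*

**Our contributions:** P²IL solves maximum margin planning [2], although no margin appears in its objective. Each of its two divergences contributes one term to the planning loss. The relative entropy charges for features that the expert never activates. The conditional relative entropy charges for wrong actions at states that the expert visits.

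We prove sharp last-iterate rates for the cost and the policy (Theorem 1), an error propagation bound (Theorem 2), and explicit bounds when the optimal actions are unique (Theorem 3). It follows that planning with the recovered cost is *exactly* optimal for the true cost after finitely many iterations (Corollary 1). With sampled demonstrations, early stopping is needed to obtain the maximum margin cost (Theorem 4). Finally, we identify the cost selected by maximum causal entropy inverse reinforcement learning (IRL) (Theorem 5).

**Related Literature.** Feature matching [3], maximum margin planning [2] and maximum causal entropy [4] are usually presented as different approaches to IRL. Our results show that entropic algorithms for the first and the third solve the second.

For ideal P²IL updates, [1] gives an $O(1/k)$ bound for a mixture of policies. Later work on adversarial IL improves sample complexity [5, 6], which is a different question from ours. For entropy-regularized IRL, Schlaginhaufen and Kamgarpour [7] obtain fast rates for estimating the minimizer of the loss over a bounded parameter set. With an optimal expert, the unconstrained loss has no minimizer. To our knowledge, the cost selected in this regime has not been identified.

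The closest analogue is the implicit bias of gradient descent on separable data [8, 9, 10]. We borrow the smoothed margin from this literature, and the comparison with points on the maximum margin ray from [9]. Ji and Telgarsky [10] prove an $O(k^{-1/2})$ rate for the rescaled gradient, which is the counterpart of our last cost iterate. They also prove $O(1/k)$ for the normalized parameter on almost every data set. These results concern sums of losses of linear predictors. Our loss is the value of a regularized control problem, so the right margin must first be found. Our $O(1/k)$ rate holds on every instance, including those with ties and with states that the expert never visits.

Duality between a Bregman proximal step on a norm and minimization over a ball [11, 12] is recorded by Richtárik and Li [13, Proposition 1.1]. When the infimum is not attained, they show that the values converge and the iterates escape to infinity. For our loss we find the direction of escape and the rates. For linearly constrained problems and separable divergences, dual convergence of entropic and Bregman methods is studied in [14, 15].

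## 2 Background

### 2.1 Markov Decision Processes

We follow the notation of [1]. The state and action spaces $\mathcal S,\mathcal A$ are finite, $P$ is the transition matrix, $\nu_0$ is the initial distribution, and $\gamma\in(0,1)$. With $B_{(s,a),s'}=\mathbb 1\{s=s'\}$, the occupancy measures $\mu_\pi$ form the polytope
$$\mathfrak F=\{d\ge0:(B-\gamma P)^\top d=(1-\gamma)\nu_0\}.$$
We write $\nu_d=B^\top d$ and $\pi_d(a|s)=d(s,a)/\nu_d(s)$. Given a feature matrix $\Phi$ with rows $\phi(s,a)\in\mathbb R^m$, we put $\lambda_d=\Phi^\top d$. Let $\pi_0$ be the uniform policy and $d_0=\mu_{\pi_0}$.

**Assumption 1 (Linear MDP).** $P=\Phi M$, where the rows of $\Phi$ and $M$ are probability vectors.

After deleting states and features that no policy reaches, we have $d_0>0$ and $\lambda_{d_0}>0$. A policy is *optimal for* $w\in\mathbb R^m$ if it minimizes $\langle w,\lambda_{\mu_\pi}\rangle$, its expected cost under $\Phi w$. Unmarked norms are Euclidean, and $\Pi$ denotes Euclidean projection.

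### 2.2 Proximal Point Imitation Learning

Let $\mu_E$ be the occupancy measure of the expert $\pi_E$, and let $\rho=\lambda_{\mu_E}$. Cost weights range over the Euclidean unit ball, so the imitation error is $d_{\mathcal C}(\pi,\pi_E)=\|\lambda_{\mu_\pi}-\rho\|$. The learner has an estimate $\hat\rho=\rho+\xi$, and we set $\varepsilon=\|\xi\|$.

Let $D$ be the relative entropy and $H(d\|d')=\sum d(s,a)\log\frac{\pi_d(a|s)}{\pi_{d'}(a|s)}$. For step sizes $\eta,\alpha>0$, put
$$\mathcal D(d\|d')=\tfrac1\eta D(\lambda_d\|\lambda_{d'})+\tfrac1\alpha H(d\|d'),\qquad \Omega(d)=\mathcal D(d\|d_0).$$
Write $d_k=\mu_{\pi_k}$ and $\lambda_k=\lambda_{d_k}$. Iteration $k$ of P²IL forms
$$V^k_\theta(s)=-\tfrac1\alpha\log\sum_a\pi_{k-1}(a|s)e^{-\alpha\langle\phi(s,a),\theta\rangle},\qquad \delta^k_{w,\theta}=w+\gamma MV^k_\theta-\theta,$$
$$\mathcal G_k(w,\theta)=-\tfrac1\eta\log\sum_i\lambda_{k-1}(i)e^{-\eta\delta^k_{w,\theta}(i)}+(1-\gamma)\langle\nu_0,V^k_\theta\rangle-\langle\hat\rho,w\rangle.\tag{1}$$
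The critic finds $(w_k,\theta_k)$ maximizing $\mathcal G_k$ over $\|w\|\le1$, $\theta\in\mathbb R^m$, up to an error $\epsilon_k$. The actor sets $\pi_k\propto\pi_{k-1}e^{-\alpha\Phi\theta_k}$. The *recovered cost* is $\Phi w_k$. The updates are *ideal* if $\varepsilon=0$ and all $\epsilon_k=0$.

We use two published facts. By [1, Proposition 2],
$$\max_{w,\theta}\mathcal G_k(w,\theta)=\min_{d\in\mathfrak F}\big\{\|\lambda_d-\hat\rho\|+\mathcal D(d\|d_{k-1})\big\}.\tag{2}$$
By Pinsker's inequality and [16, Lemma 2], for $d,d'\in\mathfrak F$,
$$\|d-d'\|_1^2\le\tfrac2{1-\gamma}H(d\|d').\tag{3}$$

## 3 A Maximum Margin Viewpoint

The weights for which the expert is optimal form the cone
$$\mathcal R=\{w:\langle w,\lambda_d-\rho\rangle\ge0\text{ for all }d\in\mathfrak F\}.$$
We exclude only the case in which there is nothing to recover.

**Assumption 2.** For some $w\in\mathcal R$, not every policy is optimal.

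Both assumptions are in force throughout. Let $\mathcal S_E$ be the set of states visited by the expert, and let $I_E=\operatorname{supp}\rho$. Let $\mathcal E$ be the union of the supports of all $d\in\mathfrak F$ with $\lambda_d=\rho$. When $\Phi=I$, this is $\operatorname{supp}\mu_E$. A *mistake* is a pair $(s,a)\notin\mathcal E$ with $s\in\mathcal S_E$. Define the loss
$$\ell(s,a)=\frac1\eta\sum_{i\notin I_E}\phi_i(s,a)+\frac1\alpha\mathbb 1\{(s,a)\text{ is a mistake}\}.\tag{4}$$
Maximum margin planning without slack [2] requires the expert to beat each policy by at least that policy's loss:
$$\min_u\|u\|\quad\text{subject to}\quad\langle u,\lambda_d-\rho\rangle\ge\langle\ell,d\rangle\ \text{ for all }d\in\mathfrak F.\tag{MMP}$$

**Proposition 1.** *(MMP) has a unique solution $u^\star$, and $u^\star\neq0$. Put*
$$w^\star=u^\star/\|u^\star\|,\qquad\Gamma=1/\|u^\star\|.$$
*For all $w$ in a neighborhood of $w^\star$, every policy optimal for $w$ is optimal for every element of $\mathcal R$.*

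## 4 The Cost Selected by P²IL

### 4.1 The Cumulative Cost

Define the convex, nonnegative function
$$L(W)=\max_{d\in\mathfrak F}\{\langle W,\rho-\lambda_d\rangle-\Omega(d)\}+\min_{d\in\mathfrak F:\,\lambda_d=\rho}\Omega(d).\tag{5}$$
Let $\tilde\lambda_k$ be the probability vector proportional to $\lambda_{k-1}\exp(-\eta\delta^k_{w_k,\theta_k})$. Put $\omega_k=\frac1\eta\log(\tilde\lambda_k/\lambda_k)$ and $W_k=\sum_{j\le k}(w_j+\omega_j)$.

**Proposition 2.** *The measure $d_k$ is the unique maximizer in the definition of $L(W_k)$. Moreover,*
$$\|\tilde\lambda_k-\lambda_k\|_1\le\sqrt{2\eta\epsilon_k}+\sqrt{2\alpha\epsilon_k/(1-\gamma)},$$
$$\langle w_k,\lambda_k-\rho\rangle\ge\|\lambda_k-\rho\|-\zeta_k,\qquad\zeta_k=2\varepsilon+\epsilon_k+\sqrt{8\alpha\epsilon_k/(1-\gamma)}.\tag{6}$$
*If $\epsilon_k=0$, then $\omega_k=0$, $d_k$ attains the minimum in (2), and $\langle w_k,\lambda_k-\hat\rho\rangle=\|\lambda_k-\hat\rho\|$.*

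Thus, under ideal updates, the cumulative cost $W_k$ minimizes $L$ over the unit ball around $W_{k-1}$. This is where the joint optimization over costs and $Q$-functions enters. The loss (4) arises because, when we move a distance $t$ off the support $\mathcal E$, the leading change in $\Omega$ is $t\log t$ times the loss of the direction taken.

### 4.2 Theoretical Analysis

Below, $c,c_0,C$ are positive constants that depend only on the MDP, $\Phi$, $\rho$, $\eta$ and $\alpha$.

**Theorem 1.** *Under ideal updates, for all $k\ge1$,*
$$\|w_k-w^\star\|\le\frac Ck,\qquad c\,e^{-\Gamma k}\le d_{\mathcal C}(\pi_k,\pi_E)\le C\,e^{-\Gamma k}.$$

Section 5 shows that the rate $1/k$ is attained. Theorem 1 is the error-free case of the next result. Let $\beta_k=\min_i\lambda_k(i)$, which is always positive, and put
$$\iota_k=e^{\Gamma k}(\varepsilon+\sqrt{\epsilon_k})+\sqrt{\epsilon_k}/\beta_k.$$

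**Theorem 2 (Error propagation).** *If $\sum_{k\le K}\iota_k\le c_0$, then*
$$\|w_K-w^\star\|^2\le C\Big(\frac1{K^2}+\sum_{K/2<k\le K}\iota_k\Big),\qquad c\,e^{-\Gamma K}\le d_{\mathcal C}(\pi_K,\pi_E)\le C\,e^{-\Gamma K}.$$

**Corollary 1 (Cost recovery).**

1. *With an exact critic, $\|w_k-w^\star\|\le C\big(1/k+\sqrt{\varepsilon e^{\Gamma k}}\big)$ for all $k\geq 1$.*
2. *There is an instance-dependent $K$ with the following property. Suppose that $\hat\rho$ is the empirical feature expectation of $n\ge C\log(2/\delta)$ independent expert trajectories of length at least $C$, and that $\epsilon_k\le c\beta_k^2$ for $k\le K$. Then, with probability at least $1-\delta$, every policy optimal for $w_K$ is optimal for every element of $\mathcal R$.*

In particular, these policies are optimal for the true cost, provided that it is linear in the features and the expert is optimal for it.

For deterministic experts we can give explicit constants. Let $\underline\beta$ be the smallest positive entry of $\mu_E$, $\rho$ and $\lambda_0$. Put
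$$\tau=\frac1\eta+\frac1\alpha,\qquad b=\frac{7\alpha\tau}{1-\gamma}\log\frac{m+|\mathcal S||\mathcal A|}{\underline\beta},\qquad K_0=\frac{8\alpha b}{(1-\gamma)\Gamma^2}.$$

**Theorem 3.** *Suppose that $\pi_E$ is deterministic and $\mathcal E=\operatorname{supp}\mu_E$. Under ideal updates, the angle $\vartheta_K$ between $\frac1K\sum_{k\le K}w_k$ and $w^\star$ is acute, and*
$$\tan^2\vartheta_K\le K_0/K,\qquad d_{\mathcal C}(\pi_{K+1},\pi_E)\le\tau\,e^{b(1-2K/K_0)}.$$
*The hypothesis on $\mathcal E$ holds if $\pi_E$ is optimal for some $\|w\|\le1$ with $Q^\star_w(s,a)-V^\star_w(s)\ge\Delta>0$ for all $s\in\mathcal S_E$ and $a\ne\pi_E(s)$. In that case $\Gamma\ge(1-\gamma)\Delta/\tau$.*

**Finitely many demonstrations.** When $\varepsilon\asymp n^{-1/2}$, Theorem 2 covers $\log n/(2\Gamma)-O(1)$ exact iterations. The next theorem describes what follows. Let $\varepsilon_\perp=\operatorname{dist}(\hat\rho,\Phi^\top\mathfrak F)$.

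**Theorem 4.** *Suppose that the critic is exact, $\varepsilon\le c$ and $\varepsilon_\perp>0$. Then $w_\xi=\Pi_{\mathcal R}(-\xi)/\varepsilon_\perp$ is a unit vector, and for all $k\geq 1$,*
$$\|w_k-w_\xi\|^2\le C\,\frac{\varepsilon}{\varepsilon_\perp}\,\frac{\log(1/\varepsilon)}k.$$
*If $\Phi=I$, $\pi_E$ is deterministic and $\hat\rho\ne\rho$ is supported on $\operatorname{supp}\mu_E$, then $\varepsilon_\perp\ge c\varepsilon$ and $\|w_\xi-w^\star\|\ge c$.*

So, for deterministic experts in tabular MDPs, the limits $k\to\infty$ and $\varepsilon\downarrow0$ never commute. The cost stays near $w^\star$ for $\Theta(\log(1/\varepsilon))$ iterations.

**Maximum causal entropy.** For $1/\eta=0$, the function $L$ is the maximum causal entropy IRL loss [4] at temperature $1/\alpha$, up to an additive constant.

**Theorem 5.** *Let $1/\eta=0$. Run gradient descent on $L$ from any point, with a constant step size in $(0,(1-\gamma)/\alpha]$. The iterates diverge in norm and converge in direction to $w^\star$. Among the unit vectors of $\mathcal R$, this is the unique maximizer of*
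$$\min_{(s,a)\text{ a mistake}}\big(Q^\star_w(s,a)-V^\star_w(s)\big).$$

## 5 Examples

**The step sizes change the recovered cost.** Take one state and three actions with features $(\frac12,\frac12,0)$, $(1,0,0)$ and $(0,0,1)$. The expert plays the first action. The two constraints of (MMP) have orthogonal normals, so
$$u^\star=\tfrac1\alpha(1,-1,0)+\tfrac13\big(\tfrac1\alpha+\tfrac1\eta\big)(-1,-1,2).$$
Its direction depends on $\alpha/\eta$.

**The rate $1/k$ is sharp.** Take one state, $\rho=(\frac13,\frac13,\frac13)$, and orthonormal $p,q\perp\mathbf 1$. The actions $a_0,a_1,a_2$ have features $\rho$, $\rho+p/5$ and $\rho+(p+q)/5$, and the expert plays $a_0$. Then $w^\star=p$.

Let $t_k=e^{\alpha\langle W_k,q\rangle/5}$. By Proposition 2,
$$w_k\propto(\pi_k(a_1)+\pi_k(a_2))\,p+\pi_k(a_2)\,q,$$
so $t_k\ge1$. All features are positive, so the optimality condition in (5) gives $\pi_k(a_2)/\pi_k(a_1)\asymp1/t_k$. Hence $\langle w_k,q\rangle\asymp1/t_k$, and $t_k-t_{k-1}\le\frac\alpha5t_k\langle w_k,q\rangle\le C$. Therefore $\|w_k-w^\star\|\ge c/k$.

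**The late cost can be uninformative.** Let $\Phi=I$ and $P(\cdot|s,a)=\nu_0$, with a deterministic expert. Then $\mathcal R=\{w:w(s,\pi_E(s))\le w(s,a)\text{ for all }s,a\}$. At a state that is underrepresented in the demonstrations, $-\xi(s,\cdot)$ is a positive multiple of the indicator of $\pi_E(s)$, and its projection is constant. The limiting cost thus ties all actions at every such state, however small the sampling error.

## 6 Discussion and Outlook

The divergences in P²IL were chosen to make the updates tractable. We have shown that they also determine the recovered cost, through the loss (4), and that the margin of this cost is the exact exponent of policy convergence.

The constants in Theorems 1, 2 and 4 depend on the instance. Theorem 2 asks for geometrically small critic errors, and we claim no improvement in the number of environment samples. We also make no claim about transfer to new dynamics. Two natural next steps are to treat polyhedral weight sets and to design divergences that realize a prescribed planning loss.

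## A An Error Bound for Entropic Functions

Let $f(t)=t\log t$. Let $X$ be a polytope defined by $x\ge0$ and linear equations. Call a convex function $\psi$ on $X$ *entropic* if it has two properties:

- It is an affine function plus a linear combination of terms $f(l(x))$, where each $l$ is linear with nonnegative coefficients.
- Its directional derivative at $x$ towards $x'$ is $-\infty$ whenever $\operatorname{supp}x'\not\subseteq\operatorname{supp}x$.

The function $\Omega$ is entropic on $\mathfrak F$. Indeed,
$$\Omega(d)=\tfrac1\eta\sum_if(\lambda_d(i))+\tfrac1\alpha\sum_{s,a}f(d(s,a))-\tfrac1\alpha\sum_sf(\nu_d(s))+\text{affine}.\tag{7}$$
Along $d+t(d'-d)$ it changes by $\kappa\, t\log t+O(t)$, where $\alpha\kappa$ is at least the $d'$-mass of the pairs with $d(s,a)=0<\nu_d(s)$. If this mass is zero, induction on time shows that $\pi_{d'}$ never leaves $\operatorname{supp}d$.

We use Hoffman's bound [17]: the distance to a nonempty polyhedron is at most a constant times the constraint violation, and the constant depends only on the constraint matrix.

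**Lemma 1.** *Let $\psi$ be entropic on $X$, let $A$ be linear, and let $p\in AX$. Put*
$$J(W)=\max_{x\in X}\{\langle W,p-Ax\rangle-\psi(x)\}+\min_{x\in X:\,Ax=p}\psi(x).$$
*For every $\bar J$ there is $C$ such that $J(W)\le C\|Ax-p\|$ whenever $J(W)\le\bar J$ and $x$ attains the maximum.*

*Proof.* Otherwise there are $W_n$ and maximizers $x_n\to\bar x$ with $\bar J\ge J(W_n)>n\|Ax_n-p\|$. Each $x_n$ minimizes $\psi_n=\psi+\langle W_n,A\,\cdot\rangle$. Since $\psi$ is bounded, $\langle W_n,p-Ax_n\rangle\le C$.

Let $x'\in X$ satisfy $Ax'=p$. Passing to the limit in $\psi_n(x_n+t(x'-x_n))\ge\psi_n(x_n)$ gives
$$\psi(\bar x+t(x'-\bar x))\ge\psi(\bar x)-Ct.$$
Hence $\operatorname{supp}x'\subseteq\operatorname{supp}\bar x$.

By Hoffman's bound, choose $x_n'\in X$ with $Ax'_n=p$ and $\|x_n'-x_n\|\le C\|Ax_n-p\|$. Then $x'_n\to\bar x$, and $x'_n$ vanishes off $\operatorname{supp}\bar x$. So $x''_n=2x_n-x'_n$ lies in $X$ for large $n$. Using $\psi_n(x_n'')\ge\psi_n(x_n)$,
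$$J(W_n)\le\psi_n(x'_n)-\psi_n(x_n)\le\psi(x'_n)+\psi(x''_n)-2\psi(x_n)\le C\|x'_n-x_n\|.$$
The last step uses $0\le f(a+t)+f(a-t)-2f(a)\le2|t|$ for $|t|\le a$. This contradicts the choice of $W_n$. ∎

## B Proof of Proposition 1

Let $d^\star$ minimize $\Omega$ subject to $\lambda_d=\rho$. Since $\Omega$ is entropic, $\operatorname{supp}d^\star=\mathcal E$. Since $\nu_d=\gamma M^\top\lambda_d+(1-\gamma)\nu_0$, the measure $d^\star$ visits exactly $\mathcal S_E$. So pairs in $\mathcal E$ lead only into $\mathcal S_E$ and activate only features in $I_E$. Also $\mathcal E\ne\mathcal S\times\mathcal A$: otherwise $d^\star$ is in the relative interior of $\mathfrak F$, contrary to Assumption 2.

**Coordinates around $d^\star$.** Define
$$\mathcal T=\{z:\operatorname{supp}z\subseteq\mathcal E,\ (B-\gamma P)^\top z=0\},\qquad T=\Phi^\top\mathcal T,$$
$$\mathcal K=\{y\ge0:\ y=0\text{ on }\mathcal E,\ (B-\gamma P)^\top y=0\text{ off }\mathcal S_E\}.$$
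The map $(B-\gamma P)^\top$ sends $\mathbb R^{\mathcal E}$ onto $\mathbb R^{\mathcal S_E}$, because $I-\gamma P_{\pi_{d^\star}}$ is invertible on $\mathcal S_E$. Hence there is a linear map $Z$ on $\operatorname{span}\mathcal K$ with $Zy=y$ off $\mathcal E$ and $(B-\gamma P)^\top Zy=0$. Adding a linear correction with values in $\mathcal T$, we arrange that $A:=\Phi^\top Z$ takes values in $T^\perp$.

Every $d\in\mathfrak F$ then has a unique representation with $z\in\mathcal T$ and $y\in\mathcal K$:
$$d=d^\star+z+Zy,\qquad\lambda_d-\rho=\Phi^\top z+Ay,\qquad\langle\ell,d\rangle=\langle\ell,y\rangle.\tag{8}$$
Conversely, every sufficiently small $(z,y)\in\mathcal T\times\mathcal K$ gives a point of $\mathfrak F$. Summing the equations of $\mathcal K$ shows that $y$ has mass at most $\gamma\|y\|_1$ outside $\mathcal S_E$. Therefore
$$\alpha\langle\ell,y\rangle\ge y(\text{mistakes})\ge(1-\gamma)\|y\|_1.\tag{9}$$
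So $Y=\{y\in\mathcal K:\langle\ell,y\rangle=1\}$ is a polytope. It is nonempty because $d_0>0$.

**Solution of (MMP).** We have $0\notin AY$. Otherwise some $d^\star+tZy$ would match $\rho$ while using a pair outside $\mathcal E$.

By (8), $u$ is feasible exactly when $u\in T^\perp$ and $\langle u,Ay\rangle\ge1$ on $Y$. Let $Ay^\star$ be the point of $AY$ of least norm. Then $Ay^\star/\|Ay^\star\|^2$ is feasible, and by Cauchy–Schwarz it is the unique solution. Thus
$$Ay^\star=\Gamma w^\star,\qquad\langle w^\star,Ay\rangle\ge\Gamma\quad\text{for all }y\in Y.\tag{10}$$

The vertices of $\mathfrak F$ with $y\ne0$ are strictly suboptimal for $w^\star$, and hence for all nearby $w$. So every $d$ optimal for such a $w$ has $y=0$, that is, $\lambda_d-\rho\in T$. Finally $\mathcal R\subseteq T^\perp$, since $d^\star\pm z\in\mathfrak F$ for small $z\in\mathcal T$. Hence $d$ is optimal for all of $\mathcal R$. ∎

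## C Proof of Proposition 2

For $d\in\mathfrak F$, the definitions give
$$\tfrac1\eta\big[D(\lambda_d\|\tilde\lambda_k)-D(\lambda_d\|\lambda_{k-1})\big]=\langle\lambda_d,\delta^k_{w_k,\theta_k}\rangle+\tfrac1\eta\log\sum_i\lambda_{k-1}(i)e^{-\eta\delta^k_{w_k,\theta_k}(i)},$$
$$\tfrac1\alpha\big[H(d\|d_k)-H(d\|d_{k-1})\big]=\langle\lambda_d,\theta_k\rangle-\langle\nu_d,V^k_{\theta_k}\rangle.$$
Adding them and using the flow constraint, as in the analyses of [1, 16], yields
$$\mathcal G_k(w_k,\theta_k)+\tfrac1\eta D(\lambda_d\|\tilde\lambda_k)+\tfrac1\alpha H(d\|d_k)=\langle w_k,\lambda_d-\hat\rho\rangle+\mathcal D(d\|d_{k-1}).\tag{11}$$
Hence $\mathcal D(d\|d_k)=\mathcal D(d\|d_{k-1})+\langle w_k+\omega_k,\lambda_d\rangle+\text{const}$. By induction,
$$\mathcal D(d\|d_k)=\Omega(d)+\langle W_k,\lambda_d\rangle+\text{const},$$
which proves the first claim.

Let $d^\circ$ attain the minimum in (2), and put $\lambda^\circ=\lambda_{d^\circ}$. Substituting it in (11) gives
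$$\tfrac1\eta D(\lambda^\circ\|\tilde\lambda_k)+\tfrac1\alpha H(d^\circ\|d_k)+\big[\|\lambda^\circ-\hat\rho\|-\langle w_k,\lambda^\circ-\hat\rho\rangle\big]\le\epsilon_k.$$
All three terms are nonnegative. Pinsker's inequality and (3) give
$$\|\lambda^\circ-\tilde\lambda_k\|_1\le\sqrt{2\eta\epsilon_k},\qquad\|\lambda^\circ-\lambda_k\|_1\le\|d^\circ-d_k\|_1\le\sqrt{2\alpha\epsilon_k/(1-\gamma)}.$$
The remaining claims follow, since $p\mapsto\|p\|-\langle w_k,p\rangle$ is 2-Lipschitz. ∎

From now on, write $L_k=L(W_k)$ and $g_k=\|\lambda_k-\rho\|$. The first claim implies
$$L(W_k+v)\ge L_k-\langle v,\lambda_k-\rho\rangle\quad\text{for all }v.\tag{12}$$

## D The Loss Near Its Infimum

In (7), the terms with $i\notin I_E$, $(s,a)\notin\mathcal E$ or $s\notin\mathcal S_E$ depend only on $y$. Call their sum $\psi_0(y)$. The rest, $\Omega_1$, is smooth near $d^\star$. Put
$$\psi(y)=\psi_0(y)+\langle\nabla\Omega_1(d^\star),Zy\rangle.$$
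This function is convex. The identity $f(ta)=tf(a)+a\,t\log t$ gives
$$\psi(ty)=t\psi(y)+\langle\ell,y\rangle\,t\log t.\tag{13}$$
It is entropic on $Y$: by (13) and the smoothness of $\Omega_1$, it inherits the infinite derivatives of $\Omega$ on $d^\star+tZY$ for a small fixed $t>0$.

By the optimality of $d^\star$, the form $z\mapsto\langle\nabla\Omega_1(d^\star),z\rangle$ vanishes on $\mathcal T\cap\ker\Phi^\top$. So on $\mathcal T$ it equals $-\langle U,\Phi^\top z\rangle$ for some $U\in T$. Consequently
$$\Omega(d)-\Omega(d^\star)=-\langle U,\Phi^\top z\rangle+\psi(y)+q(z,y),$$
where $q$ is the first-order Taylor remainder of $\Omega_1$. On all of $\mathfrak F$,
$$c\|z\|^2-C\|y\|^2\le q(z,y)\le C(\|z\|^2+\|y\|^2).\tag{14}$$
To see this, note that $q(z,0)=\mathcal D(d^\star+z\|d^\star)\ge c\|z\|^2$ by (3). So the Hessian of $\Omega_1$ is positive definite on $\mathcal T$, and (14) holds near $d^\star$ by Taylor's theorem and Young's inequality. Away from $d^\star$ it follows by compactness, because $q$ is continuous and is positive where $y=0$.

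Define the *smoothed margin* $h$ and two associated quantities:
$$h(W)=1+\min_{y\in Y}\{\langle W,Ay\rangle+\psi(y)\},\qquad x(W)=e^{-h(W)},\qquad r(W)=\Pi_TW-U.$$
The function $h$ is concave, Lipschitz and invariant under translations by $T$. Let $h^\star=1+\min\{\psi(y):y\in Y,\ Ay=\Gamma w^\star\}$. By (10), for $t\geq 0$,
$$h(W+tw^\star)\ge h(W)+\Gamma t,\qquad h(W)\le\Gamma\langle W,w^\star\rangle+h^\star.\tag{15}$$

**Lemma 2.** *For every $W$, with $x=x(W)$ and $r=r(W)$,*
$$x-Cx^2\le L(W)\le x+C(x^2+\|r\|^2),\qquad L(W)\ge c\min\{1,\,x+\|r\|^2\}.$$

*Proof.* In the coordinates (8),
$$L(W)=\max_{z,y}\big\{-\langle r,\Phi^\top z\rangle-\langle W,Ay\rangle-\psi(y)-q(z,y)\big\}.$$
Write $y=t\bar y$ with $\bar y\in Y$ and $0\le t\le\tau$. By (13),
$$-\langle W,Ay\rangle-\psi(y)\le t\big(1+\log(x/t)\big)\le x.$$
The first inequality is an equality when $\bar y$ attains the minimum in $h(W)$.

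For the upper bound, apply (14). The terms in $z$ contribute at most $C\|r\|^2$. The terms in $y$ contribute at most $t(1+\log(x/t))+Ct^2$. This is negative unless $t\le e^{1+C\tau}x$, so it is at most $x+C'x^2$.

For the lower bounds, first take $z=0$, the minimizing $\bar y$, and $t=\min\{x,c\}$. This gives $L(W)\ge t-Ct^2$. Together with $L\ge0$, it proves $L\ge x-Cx^2$ and $L\ge c\min\{1,x\}$.

Next, if $r\neq0$, take $y=0$ and the least-norm $z\in\mathcal T$ with $\Phi^\top z=-tr/\|r\|$, where $t=c\min\{1,\|r\|\}$. This gives $L\ge t\|r\|-Ct^2\ge c'\min\{1,\|r\|^2\}$. ∎

Define
$$F(W)=\max_{\|v\|\le1}h(W+v)-h(W)-\Gamma,\qquad J(W)=\Gamma\langle W,w^\star\rangle+h^\star-h(W).$$
Both are Lipschitz and, by (15), nonnegative. Moreover, $F$ is bounded, and $J$ is the function of Lemma 1 for $X=Y$ and $p=\Gamma w^\star$.

**Lemma 3.**

1. *If $\|v\|\le1$ attains the maximum in $F(W)$ up to $\sigma$, then $F(W+v)\le F(W)+\sigma$ and $\Gamma(1-\langle v,w^\star\rangle)\le2(F(W)+\sigma)$.*
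2. *On each sublevel set of $J$, we have $J^2\le CF$.*

*Proof.* Write $F=F(W)$. By concavity, for every $p$,
$$h(W+p)-h(W)\le\max\{1,\|p\|\}(\Gamma+F).$$
Taking $p=v+v'$ with $\|v'\|\le1$, and subtracting $h(W+v)-h(W)\ge\Gamma+F-\sigma$, gives the first bound.

Now take $p=v+w^\star$, and let $n=\max\{1,\|p\|\}$. By (15), $2\Gamma+F-\sigma\le n(\Gamma+F)$, so $\Gamma(2-n)\le F+\sigma$. The second bound follows from
$$2-2\langle v,w^\star\rangle\le4-\|p\|^2\le4(2-n).$$

For part 2, let $(v,y)$ be a saddle point of $\langle W+v,Ay\rangle+\psi(y)$ over $\|v\|\le1$ and $y\in Y$. Then
$$\|Ay\|=\langle v,Ay\rangle\le h(W+v)-h(W)=\Gamma+F.$$
By (10), $\|Ay-\Gamma w^\star\|^2\le\|Ay\|^2-\Gamma^2\le CF$. By part 1,
$$J(W)-J(W+v)=F+\Gamma(1-\langle v,w^\star\rangle)\in[0,3F].$$
Lemma 1 at $W+v$ now gives $J(W)\le3F+C\|Ay-\Gamma w^\star\|\le C\sqrt F$. ∎

## E Proof of Theorems 1 and 2

We write $x_k,r_k,F_k,J_k$ for the values at $W_k$, and we consider only $k\le K$. For small $c_0$, Proposition 2 gives
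$$\|\omega_k\|\le C\iota_k,\qquad\zeta_k\le C\iota_ke^{-\Gamma k},\qquad\sum_k(\|\omega_k\|+\zeta_k)\le1.$$
In particular $\|W_k\|\le k+1$. So (15) gives $x_k\ge ce^{-\Gamma k}$, and hence $\zeta_k\le C\iota_kx_k$. Decreasing $c_0$ further does not affect these constants.

**Step 1: the loss decreases geometrically.** By (6), (12) with $v=-w_k$, and the 2-Lipschitz property of $L$,
$$L_k+g_k\le L_{k-1}+2\|\omega_k\|+\zeta_k.$$
Thus $L_k\le L_0+2$, and Lemma 1 applied to $\Omega$ gives $L_k\le Cg_k$. With Lemma 2, this proves $g_k\ge ce^{-\Gamma k}$. It also gives $L_k\le(1-c)L_{k-1}+C\iota_k$. Therefore
$$\sum_kL_k\le C,\qquad L_k\le(1-c)^kL_0+Cc_0.$$
By Lemma 2, we can fix $k_0$ and $c_0$ so that, for $k\ge k_0-1$,
$$x_k+\|r_k\|^2\le CL_k,\qquad\|r_k\|\le\tfrac16,\qquad\|\omega_k\|\le\tfrac16.$$
The upper bounds of the theorem are trivial for bounded $K$. So let $k\ge k_0$.

**Step 2: each iteration nearly maximizes the smoothed margin.** Let $v\in T^\perp$ attain the maximum in $F_{k-1}$. Put
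$$r'=r_{k-1}+\Pi_T\omega_k,\qquad w=-r'+\sqrt{1-\|r'\|^2}\,v,\qquad W'=W_{k-1}+\omega_k+w.$$
Then $\|w\|\le1$ and $r(W')=0$. Also $x(W')\asymp x_k$, since $\|W'-W_k\|\le2$. By (6) and (12), $L_k\le L(W')+\zeta_k$. Lemma 2 therefore gives
$$x_k-Cx_k^2\le L_k\le x(W')+Cx_k(x_k+\iota_k).$$
It follows that $L_k\le Cx_k$ and $h(W_k)\ge h(W')-C(x_k+\iota_k)$.

Since $h$ is Lipschitz and $T$-invariant,
$$h(W')\ge h(W_{k-1}+v)-C(\|r'\|^2+\iota_k),\qquad|h(W_k)-h(W_{k-1}+w_k)|\le C\iota_k.$$
Moreover, $x_k\le Cx_{k-1}\le CL_{k-1}$ and $\|r'\|^2\le C(L_{k-1}+\iota_k)$. Hence
$$\big|h(W_k)-h(W_{k-1})-\Gamma-F_{k-1}\big|\le C(L_{k-1}+\iota_k).\tag{16}$$
The right side has a bounded sum and $F\ge0$. So $h(W_k)\ge\Gamma k-C$, and
$$L_k\le Cx_k\le Ce^{-\Gamma k}.\tag{17}$$

**Step 3: the policy.** We have $\|\Pi_Tw_k\|=\|r_k-r'\|\le\frac12$. Let $w_k^\perp=w_k-\Pi_Tw_k$. By (6), (12), Lemma 2 and (17),
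$$\tfrac12g_k-\zeta_k\le\langle w_k^\perp,\lambda_k-\rho\rangle\le L(W_k-w_k^\perp)\le C(x_k+\|r_k\|^2)\le Ce^{-\Gamma k}.$$
This proves $g_k\le Ce^{-\Gamma k}$.

**Step 4: the cost.** Put $\sigma_k=C(\iota_k+e^{-\Gamma k})$ with $C$ large. By (16), (17), the definition of $J$ and part 1 of Lemma 3,
$$F_k\le F_{k-1}+\sigma_k,\qquad J_k\le J_{k-1}-F_{k-1}+\sigma_k,\qquad\|w_k-w^\star\|^2\le C(F_{k-1}+\sigma_k).$$
In particular $J_k$ is bounded, so $J_k^2\le CF_k$.

Let $K\ge2k_0+8$ and $\Sigma=\sum_{K/2<k\le K}\sigma_k$. It suffices to show that $F_{K-1}\le3\Sigma$ or $F_{K-1}\le C/K^2$. Suppose that $F_{K-1}>3\Sigma$. For $K/2<k\le K$ we then have $F_{k-1}\ge\frac23F_{K-1}\ge2\sigma_k$, and so
$$J_k\le J_{k-1}-\tfrac12F_{k-1}\le J_{k-1}-\max\{cJ_{k-1}^2,\ \tfrac13F_{K-1}\}.$$
The first term in the maximum gives $J_{\lfloor3K/4\rfloor}\le C/K$. The second term, summed over the remaining iterations, gives $KF_{K-1}/12\le C/K$, because $J_K\ge0$. This proves Theorem 2, and Theorem 1 is the case $\iota_k\equiv0$. ∎

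### E.1 Proof of Corollary 1

With an exact critic, $\sum_{j\le k}\iota_j\le C\varepsilon e^{\Gamma k}$. If the right side is at most $c_0$, apply Theorem 2. Otherwise part 1 is trivial.

For part 2, we have $\sum_{k\le K}\iota_k\le Ke^{\Gamma K}(\varepsilon+2\sqrt c)$. Choose $K$ large, and then $c$ and a threshold for $\varepsilon$ small, so that Theorem 2 places $w_K$ in the neighborhood of Proposition 1. For trajectories of length $t$, Hoeffding's inequality gives $\varepsilon\le C\sqrt{\log(2/\delta)/n}+\gamma^t$ with probability at least $1-\delta$. This is below the threshold under the stated conditions. ∎

## F Proof of Theorem 3

Here $d^\star=\mu_E$. Put $N=m+|\mathcal S||\mathcal A|$, $\Lambda=\log(N/\underline\beta)\ge1$ and $\chi=\alpha\tau/(1-\gamma)\geq1$, so that $b=7\chi\Lambda$.

For $d\in\mathfrak F$, let $p=\frac12\|d-d^\star\|_1$ and $t=\langle\ell,d\rangle/\tau$. Couple $\pi_d$ with the expert until the time $t_1$ of its first mistake. This gives $p\le\mathbb E\gamma^{t_1}\le d(\text{mistakes})/(1-\gamma)$. Since also $t\le\|y\|_1\le p$,
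$$t\le p\le\chi t.\tag{18}$$

Let $l$ be any of $\lambda_d,d,\nu_d$, and let $l^\star$ be its value at $d^\star$. Let $n\le p$ be the mass of $l$ off $\operatorname{supp}l^\star$. Off this support, $\sum f(l_j)$ is within $p\log N$ of $n\log p$. On it, $|f(l_j)-f(l^\star_j)|\le\Lambda|l_j-l_j^\star|$, because the difference quotient lies in $[\log l^\star_j,1]$. The affine term in (7) changes by at most $2p\Lambda/\eta$. Altogether,
$$|\Omega(d)-\Omega(d^\star)-\tau t\log t|\le6\tau p\Lambda+\tau t\log\chi\le b\tau t.\tag{19}$$

For $a\ge0$, (10) and (19) give
$$L(aw^\star)\le\max_{t\ge0}\tau t(b-\Gamma a-\log t)=\tau e^{b-1-\Gamma a}.\tag{20}$$
Conversely, suppose that $\langle W,w^\star\rangle=a\ge0$. By (18) and homogeneity, $d^\star+\tau tZy^\star$ lies in $\mathfrak F$ for all $0\le t\le\underline\beta/\chi$. The choice $t=e^{-b-1-\Gamma a}$ is admissible, and (19) yields
$$L(W)\ge\tau e^{-b-1-\Gamma a}\ge L\big((a+2b/\Gamma)w^\star\big).\tag{21}$$

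Under ideal updates $g_k>0$, since $d_k>0$, and $w_k=(\lambda_k-\rho)/g_k$. By (12), we have $L_k+g_k\le L_{k-1}$ and
$$L(W')\le L_k\ \Longrightarrow\ \langle w_k,W'-W_k\rangle\ge0.\tag{22}$$
Write $W_k=a_kw^\star+R_k$ with $R_k\perp w^\star$. By (10) and (18) for $d=d_k$,
$$a_k-a_{k-1}\ge\frac{\Gamma\tau t}{2p}\ge\frac{\Gamma(1-\gamma)}{2\alpha},\qquad\text{so}\qquad\Gamma a_K\ge\frac{4bK}{K_0}.$$
By (21) and (22),
$$\|R_k\|^2-\|R_{k-1}\|^2\le2\langle R_k-R_{k-1},R_k\rangle\le\tfrac{4b}\Gamma(a_k-a_{k-1}).$$
Summing gives $\|R_K\|^2/a_K^2\le4b/(\Gamma a_K)\le K_0/K$.

Next let $W'=\frac12a_Kw^\star$. If $L(W')\le L_K$, then (22) shows that each of the first $K$ steps strictly decreases the distance to $W'$. This contradicts $\|W_K-W'\|\ge\|W'\|$. Hence $g_{K+1}\le L_K<L(W')$, and (20) gives the policy bound.

Finally, for $w\in\mathcal R$, the performance difference identity reads
$$\langle w,\lambda_d-\rho\rangle=\sum_{s,a}d(s,a)\big(Q^\star_w(s,a)-V_w^\star(s)\big).\tag{23}$$
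Under the gap condition, every $d$ matching $\rho$ therefore follows $\pi_E$ on $\mathcal S_E$, so $\mathcal E=\operatorname{supp}\mu_E$. By (9), the right side of (23) is at least $(1-\gamma)\Delta\langle\ell,d\rangle/\tau$. Thus $\Gamma\ge(1-\gamma)\Delta/\tau$. ∎

## G Proof of Theorem 4

Let $\bar\lambda$ be the projection of $\hat\rho$ onto $\Phi^\top\mathfrak F$. Near $\rho$, this polytope coincides with a translate of its tangent cone, whose polar is $-\mathcal R$. For small $\varepsilon$, Moreau's decomposition gives $\bar\lambda-\hat\rho=\Pi_{\mathcal R}(-\xi)$. So $w_\xi$ is a unit vector.

Since $\|\bar\lambda-\rho\|\le\varepsilon$, Hoffman's bound gives $\bar d\in\mathfrak F$ with $\lambda_{\bar d}=\bar\lambda$ and $\|\bar d-d^\star\|\le C\varepsilon$. Put $\hat L(W)=L(W)+\langle W,\xi\rangle$. Testing (5) at $\bar d$ and using (7),
$$\hat L(W)\ge-\varepsilon_\perp\|W\|-C\varepsilon\log(1/\varepsilon).$$

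Let $\hat g_k=\|\lambda_k-\hat\rho\|$. By Proposition 2 and (12), $\hat g_k$ is nonincreasing, $w_k=(\lambda_k-\hat\rho)/\hat g_k$, and $\hat L(W_k)+\hat g_k\le\hat L(W_{k-1})$.

Take $k_1=\lfloor\Gamma^{-1}\log(c/\varepsilon)\rfloor$, with $c$ small enough that Theorem 2 applies at $K=k_1$. By (17), $\hat L(W_{k_1})\le C\varepsilon+k_1\varepsilon$. Summing from $k_1+1$ to $k$, and using $\|W_k\|\le k$ and $\varepsilon_\perp\le\varepsilon$, gives
$$(k-k_1)(\hat g_k-\varepsilon_\perp)\le C\varepsilon\log(1/\varepsilon).$$
The projection inequality gives $\langle w_k,w_\xi\rangle\ge\varepsilon_\perp/\hat g_k$. Hence $\|w_k-w_\xi\|^2\le2(\hat g_k-\varepsilon_\perp)/\varepsilon_\perp$. This proves the bound for $k>2k_1$. For $k\le2k_1$ it is trivial.

In the tabular deterministic case, $\xi\in\mathbb R^{\mathcal E}$, and $(B-\gamma P)^\top$ is injective on this space. For every $d\in\mathfrak F$, this map takes the same value at $\hat\rho-d$ as at $\xi$. So $\varepsilon_\perp\ge c\varepsilon$.

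Moreover $T=\{0\}$, so $w^\star$ is interior to $\mathcal R$ by (10). Off $\mathcal E$ it equals $y^\star/\Gamma\ne0$. The vector $w_\xi$ either lies on the boundary of $\mathcal R$, or is a multiple of $\xi$ and so vanishes off $\mathcal E$. In both cases $\|w_\xi-w^\star\|\ge c$. ∎

## H Proof of Theorem 5

Appendices A, B and D hold unchanged for $1/\eta=0$. In this proof, $W_k$ denotes the gradient descent iterates, and $v_k=W_{k+1}-W_k$.

By (3), $\Omega$ is $\frac{1-\gamma}\alpha$-strongly convex in $\ell_1$, so $L$ is $\frac\alpha{1-\gamma}$-smooth. The standard descent estimates give $L(W_k)\to\inf L$ and $\sum_k\|v_k\|^2<\infty$. Put $X_k=W_k-U$. By Lemma 2 and (15), for $t\geq0$,
$$L(U+tw^\star)\le Ce^{-\Gamma t},\qquad L(W_k)\ge ce^{-\Gamma\|X_k\|}.$$
So $\inf L=0$ and $\|X_k\|\to\infty$.

We now use the comparison argument of [9]. Fix $\delta>0$. For large $k$, the two bounds give $L(U+(1+\delta)\|X_k\|w^\star)\le L(W_k)$. By convexity, $\langle v_k,X_k\rangle\le(1+\delta)\|X_k\|\langle v_k,w^\star\rangle$. Hence
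$$\|X_{k+1}\|-\|X_k\|\le(1+\delta)\langle v_k,w^\star\rangle+\frac{\|v_k\|^2}{2\|X_k\|}.$$
Summing gives $\|X_k\|\le(1+\delta)\langle X_k,w^\star\rangle+O(1)$. As $\delta$ is arbitrary, $W_k/\|W_k\|\to w^\star$.

It remains to identify $w^\star$. Every feasible point of (MMP) lies in $\mathcal R$. For $u\in\mathcal R$, identity (23) at $d^\star$ shows that the gaps $Q^\star_u-V^\star_u$ vanish on $\mathcal E$. It also shows that $u$ is feasible if every mistake has gap at least $1/\alpha$.

Conversely, fix a mistake $(s,a)$. Consider the policy that plays $a$ at $s$, follows $\pi_{d^\star}$ on the rest of $\mathcal S_E$, and is greedy for $Q^\star_u$ elsewhere. It visits $s$, and its constraint in (MMP) reads $Q^\star_u(s,a)-V^\star_u(s)\ge1/\alpha$.

So (MMP) asks for the shortest $u\in\mathcal R$ whose mistakes all have gap at least $1/\alpha$. The claim follows by homogeneity. ∎
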